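\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}

\newcommand{\real}{\mathbb R}
\newcommand{\R}{\mathcal R}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\st}{star}

\begin{document}

\title{An upper bound theorem and LP-free algorithms for\\
multi-parametric sufficient LCPs of bounded corank}
\author{Claude}
\date{Autonomous unpublished manuscript}
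\maketitle

\begin{abstract}
This paper studies the polyhedral decomposition defined by a multi-parametric linear complementarity problem of order $n$ with a sufficient matrix and $d$ independent parameters. We assume that the feasible parameter set is full-dimensional and that the solution is unique almost everywhere on it. General position is not assumed. Let $N$ be the number of full-dimensional critical regions, and let $r$ be the largest corank of a complementary matrix that is feasible for some parameter; $r=0$ for every $\PP$-matrix. The main result is that the regions have at most $(n+1)^rN^{\log_23}$ faces altogether, and that $N\ge 2^{d-r}$. The exponent $\log_23$ is best possible, and the exponent of $n$ must grow linearly with $r$.

As a consequence, for fixed $r$ a problem in general position can be solved from one initial basic solution by pivoting alone, in time strongly polynomial in $n$ and $N$. For $r=0$ we obtain a strongly polynomial bound for degenerate problems too, given an interior point of one region with its basis and at most $\frac12N\log_2N$ calls to a solver for single $\PP$-matrix LCPs.
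\end{abstract}

\section{Introduction}

The multi-parametric linear complementarity problem (pLCP) with data $M\in\real^{n\times n}$, $q\in\real^n$ and $Q\in\real^{n\times d}$ asks for a solution of
\begin{equation}\label{eq:plcp}
w-Mz=q+Q\theta,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0
\end{equation}
as a function of $\theta\in\real^d$. It contains parametric linear and convex quadratic programming, and with them the offline computation of model predictive controllers~\cite{BMDP}. The answer is a piecewise affine function whose pieces are defined on polyhedra called critical regions.

Columbano, Fukuda and Jones~\cite{CFJ} gave an output-sensitive algorithm for sufficient matrices. It lists the regions of a problem in general position, or of a lexicographic perturbation of an arbitrary problem, by solving polynomially many linear programs (LPs) per region. Later combinatorial methods~\cite{HJKM,AA} avoid the computation of facets, but still solve a feasibility problem for each candidate region.

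There is an evident reason to treat a region through optimization rather than through its vertices: a polyhedron given by $n$ inequalities can have exponentially many faces. Parametric LPs with $N$ regions can indeed have $2^N-1$ faces, and of the order of $N^{\lceil d/2\rceil}$ faces for fixed $d$. Moreover, listing their regions is at least as hard as deciding the feasibility of a system of strict linear inequalities (Example~\ref{ex:max}).

This paper shows that these phenomena require singular complementary matrices. Suppose that $M$ is sufficient, that $Q$ has rank $d$, and that the solution is unique almost everywhere on a full-dimensional feasible set. Let $N$ be the number of full-dimensional regions and $r$ the \emph{corank} of the problem (Definition~\ref{def:corank}). The corank is zero for all $\PP$-matrices, and for strictly convex quadratic programs whose active constraints are always linearly independent. We prove the following.

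\begin{enumerate}
\item However degenerate the problem is otherwise, its regions have at most $(n+1)^rN^{\log_23}$ faces in total, and $N\ge2^{d-r}$. For $r=0$ we obtain a sharp bound in every codimension, which depends on neither $n$ nor $d$. In particular, a region then has at most $\log_2N$ facets on average.
\item For fixed $d$, a non-degenerate problem with $r=0$ has $O(N\log^{\lfloor(d-1)/2\rfloor}N)$ faces, and this order is attained.
\item Given one basic solution, the regions of a problem in general position can be listed with $O(n^3(n+1)^rN^{\log_23})$ arithmetic operations and no LP. The same holds for a lexicographic perturbation of any feasible problem with a sufficient matrix, where $N$ counts the perturbed regions.
\item For $r=0$, all faces of the unperturbed problem can be listed, from an interior point of one region and its basis, with $O(n^5N^{\log_23})$ operations and at most $\frac12N\log_2N$ solutions of single $\PP$-matrix LCPs. Some such solver is unavoidable.
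\end{enumerate}
The deterministic running times are not linear in $N$, as that of~\cite{CFJ} is. What they gain is independence of the bit length of the data, together with all vertices and other faces of the regions.

The closest earlier bounds that we know concern two special cases. For hyperplane arrangements, which correspond to $M=I$, Fukuda, Saito and Tamura~\cite{FST} bounded the number of faces by $N^2$. For non-degenerate problems with $r=0$, the regions are vertices of the $n$-cube and the faces are subcubes. This is familiar for generic ReLU networks~\cite{Masden}, for which an LP-free method is also known~\cite{Berzins}. In that case our upper bound reduces to the isoperimetric inequalities of Hart~\cite{Hart} and of Bollob\'as and Leader~\cite{BL}, and our induction is modeled on the usual proof of such inequalities.

The main point here is that the same bound survives degeneracy, where faces are no longer subcubes. This cannot be obtained by perturbation. Murty's example~\cite{Murty} gives a $\PP$-matrix and a line $\delta q+Q\theta$ with exponentially many regions for every $\delta>0$, while there are only two at $\delta=0$.

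Section~\ref{sec:plcp} fixes the notation and the assumptions, and Section~\ref{sec:count} proves the bounds. Section~\ref{sec:generic} describes the pivoting algorithm and Section~\ref{sec:degenerate} the algorithm for unperturbed degenerate problems. Their cost is analyzed in Section~\ref{sec:complexity}. Section~\ref{sec:examples} contains extremal examples and applications.

\section{Parametric LCP, critical regions and their faces}\label{sec:plcp}

We largely follow the notation of~\cite{CFJ}. Put $A=[I\ \ {-M}]$ and $x=(w,z)$, and let $\bar i$ be the index complementary to $i\in\{1,\dots,2n\}$. A set $J$ is \emph{complementary} if it contains no pair $\{i,\bar i\}$. The matrix of the columns indexed by $J$ is $A_{\cdot J}$. A complementary set $B$ is a \emph{basis} if $A_{\cdot B}$ is square and nonsingular. The set of right hand sides for which the LCP with matrix $M$ has a solution is $K(M)$, and $\Theta_f=\{\theta\mid q+Q\theta\in K(M)\}$. The following assumption is in force throughout.

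\begin{assu}[Regularity]\label{as:reg}
The matrix $M$ is sufficient and $Q$ has rank $d\ge1$.
\end{assu}

The standard properties of sufficient matrices that we use are collected in Fact~\ref{fact} in the appendix. In particular, $\Theta_f$ is a convex polyhedron.

For a basis $B$ let $\beta=A_{\cdot B}^{-1}$. The equations in~\eqref{eq:plcp} are equivalent to
\begin{equation}\label{eq:dict}
x_B=\beta(q+Q\theta)+Dx_{\bar B},\qquad D=-\beta A_{\cdot\bar B}.
\end{equation}
We index both the rows and the columns of the \emph{dictionary} $D$ by $B$, so that column $j$ belongs to $x_{\bar j}$. For $\sigma\subseteq B$ put $B^\sigma=(B\setminus\sigma)\cup\bar\sigma$. The corank of $A_{\cdot B^\sigma}$ equals that of $D_{\sigma\sigma}$.

The \emph{critical region} of $B$ is $\R_B=\{\theta\mid\beta(q+Q\theta)\ge0\}$. By a \emph{region} we mean a $d$-dimensional critical region, regarded as a set; several bases may define the same region. The problem is in \emph{general position} if every nonempty $\R_B$ contains a point with $\beta(q+Q\theta)>0$.

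It is convenient to lift the regions to the polyhedron
\[
\Pi=\{(\theta,x)\mid Ax=q+Q\theta,\ x\ge0\},
\]
which is pointed because $Q$ has rank $d$. Faces are always nonempty. A face $F$ of $\Pi$ is determined by its \emph{support} $\supp F$, the set of all $j$ such that $x_j$ is not identically zero on $F$. For complementary $J$, let $X_J$ be the set of points of $\Pi$ with $\supp x\subseteq J$. It is empty or a face of $\Pi$. The union $X$ of all $X_J$ is the solution set of~\eqref{eq:plcp}. For a basis $B$, the projection $(\theta,x)\mapsto\theta$ is an affine bijection from $X_B$ to $\R_B$.

\begin{defi}
A \emph{cell} is a set $X_B$ such that $B$ is a basis and $\R_B$ is a region. A \emph{face of the pLCP} is a face $F$ of a cell. Its codimension is $\codim F=d-\dim F$, and $\st F$ is the set of cells that contain it.
\end{defi}

Every face of a region is the projection of a face of the pLCP of the same dimension. Upper bounds for the latter therefore apply to the former.

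\begin{defi}\label{def:corank}
For $\theta\in\Theta_f$, let $r(\theta)$ be the maximum of $n-\rank A_{\cdot J}$ over all complementary sets $J$ of size $n$ with $q+Q\theta\in\cone(A_{\cdot J})$. The \emph{corank} of the pLCP is $r=\max_{\theta\in\Theta_f}r(\theta)$.
\end{defi}

The corank controls the directions in which a solution can be continued without a jump.

\begin{lem}\label{lem:local}
Let $B$ be a basis with dictionary $D$, and let $(\theta,x)\in X_B$. Put
\[
\alpha=\{i\in B\mid x_i=0\},\qquad L=(\beta Q)_\alpha,\qquad
T=\{v\in\real^d\mid Lv\in K(D_{\alpha\alpha})\},
\]
with $T=\real^d$ if $\alpha$ is empty.
\begin{enumerate}
\item $T$ is a convex polyhedral cone containing $\{v\mid Lv\ge0\}$. For all sufficiently short $v\in T$, there is a solution at $\theta+v$ within distance $O(\|v\|)$ of $x$.
\item $T$ contains a linear subspace of codimension at most $r(\theta)$.
\item If $r(\theta)=0$, then $D_{\alpha\alpha}$ is a $\PP$-matrix.
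\end{enumerate}
\end{lem}

\begin{proof}
The matrix $D_{\alpha\alpha}$ is sufficient, so $K(D_{\alpha\alpha})=\cone[I\ \ {-D_{\alpha\alpha}}]$. For $v\in T$, the LCP with data $D_{\alpha\alpha}$ and $Lv$ has a basic solution $(\omega,\zeta)$, whose norm is $O(\|v\|)$. Set $x'_{\bar\alpha}=\zeta$, set the other nonbasic variables to zero, and compute $x'_B$ from~\eqref{eq:dict} at $\theta+v$. Then $x'_\alpha=\omega$, and the remaining basic variables stay positive for short $v$. This proves the first statement.

For every $\sigma\subseteq\alpha$ we have $\supp x\subseteq B^\sigma$, so $D_{\sigma\sigma}$ has corank at most $r(\theta)$. The principal minors of $D$ are nonnegative, and the third statement follows.

The dual cone of $K(D_{\alpha\alpha})$ is $Y=\{y\ge0\mid D_{\alpha\alpha}^Ty\le0\}$. Choose $y^*\in Y$ with maximal support $\sigma$. For any $y\in Y$, both $y^*$ and $y^*+y$ lie in $Y$ and have support $\sigma$. Row sufficiency applied to these two vectors gives $D_{\sigma\sigma}^Ty^*_\sigma=0$ and $D_{\sigma\sigma}^T(y^*+y)_\sigma=0$. Hence $D_{\sigma\sigma}^Ty_\sigma=0$, and $\dim Y\le r(\theta)$. The subspace $\{v\mid Lv\in Y^\perp\}$ is contained in $T$, which proves the second statement.
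\end{proof}

In place of general position we use a weaker condition.

\begin{assu}[Generic uniqueness]\label{as:uniq}
The set $\Theta_f$ is full-dimensional, and~\eqref{eq:plcp} has exactly one solution for almost every $\theta\in\Theta_f$.
\end{assu}

Under this assumption the regions cover $\Theta_f$, because the finitely many closed sets $\R_B$ do. If two regions share an interior point, their affine solutions agree on an open set, so their cells coincide. Thus regions and cells correspond bijectively. We denote their number by $N$.

\begin{prop}\label{prop:uniq}
Let $\Theta_f\ne\emptyset$. Assumption~\ref{as:uniq} holds if the problem is in general position. It also holds if $r=0$, and in that case every $\theta\in\real^d$ has exactly one solution.
\end{prop}

\begin{proof}
By Fact~\ref{fact}(3), two solutions for the same $\theta$ are supported in a common complementary set $J$ of size $n$. They coincide if $J$ is a basis. In general position almost every feasible $\theta$ has a solution whose support is a basis, and this basis must be $J$. If $r=0$, then $J$ is always a basis. Moreover, Lemma~\ref{lem:local} then shows that the closed set $\Theta_f$ is open.
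\end{proof}

For $r=0$ the projection is therefore injective on $X$. The regions form a polyhedral complex covering $\real^d$, whose faces correspond exactly to the faces of the pLCP.

\section{The number of faces of a parametric LCP}\label{sec:count}

Assumption~\ref{as:uniq} is in force in this section. The plan is to split a set of cells according to whether a chosen variable vanishes, and to charge each face that touches both parts to a face of the smaller part.

\subsection{Cells around a face}

The first lemma supplies the variable.

\begin{lem}\label{lem:conflict}
For any two distinct cells $C$ and $C'$ there is an index $j$ with $j\in\supp C$ and $\bar j\in\supp C'$.
\end{lem}

\begin{proof}
Otherwise $J=\supp C\cup\supp C'$ is complementary, and $C$ and $C'$ are distinct $d$-dimensional faces of $X_J$. Then $\dim X_J>d$. The projection of $X_J$ is $d$-dimensional, and the fiber over each of its interior points has positive dimension. This contradicts Assumption~\ref{as:uniq}.
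\end{proof}

The second lemma supplies the charging rule. It holds for any polyhedron defined by equations and nonnegativity constraints.

\begin{lem}\label{lem:cover}
Let $F\subseteq C$ be faces and let $j\in\supp C\setminus\supp F$. There is a face $F^+$ with $F\subset F^+\subseteq C$, $\dim F^+=\dim F+1$ and $j\in\supp F^+$. Every such face satisfies $F=F^+\cap\{x_j=0\}$.
\end{lem}

\begin{proof}
Modulo the directions of $F$, the tangent cone of $C$ at $F$ is pointed. Its extreme rays correspond to the faces of $C$ that have $F$ as a facet. The variable $x_j$ induces a nonzero linear function on this cone, so it is nonzero on some extreme ray. Finally, $F^+\cap\{x_j=0\}$ is a proper face of $F^+$ containing the facet $F$.
\end{proof}

The third lemma starts the induction.

\begin{lem}\label{lem:private}
Let $F$ be a face that lies in only one cell, and let $(\theta,x)$ be in its relative interior. Then $\codim F\le r(\theta)$.
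\end{lem}

\begin{proof}
Let $X_B$ be the cell, and take $L$ and $T$ from Lemma~\ref{lem:local}. The tangent cone of $\R_B$ at $\theta$ is $\{v\mid Lv\ge0\}$. It is contained in $T$, so $T$ is full-dimensional.

A cell that contains $(\theta,x)$ contains $F$. Hence some neighborhood $W$ of $(\theta,x)$ meets no cell other than $X_B$. For every short $v\in T$ there is a point of $X\cap W$ over $\theta+v$. For almost all such $v$ it is the only point of $X$ over $\theta+v$. It then lies in a cell, which must be $X_B$. Taking closures gives $T=\{v\mid Lv\ge0\}$.

The largest subspace in this cone is $\ker L$, which has dimension $\dim F$. The claim follows from Lemma~\ref{lem:local}(2).
\end{proof}

\subsection{Upper and lower bounds}

Let $s(m)$ be the number of ones in the binary expansion of $m$, and define
\[
\Phi_N(t)=\sum_{m=0}^{N-1}(1+t)^{s(m)}.
\]
We write $\preceq$ for coefficientwise inequality of polynomials. Lemma~\ref{lem:phi} in the appendix shows that
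\begin{equation}\label{eq:phi}
\Phi_a+(1+t)\Phi_b\preceq\Phi_{a+b}\qquad\text{for }0\le b\le a.
\end{equation}

We state the main theorem for an arbitrary open set $\Omega$ of parameters, since the corank may be small only on the part of the parameter space that is of interest. A face is \emph{visible} if its projection meets $\Omega$.

\begin{thm}[Upper bound theorem]\label{thm:ubt}
Let Assumptions~\ref{as:reg} and~\ref{as:uniq} hold. Let $\Omega\subseteq\real^d$ be open, and suppose that $r(\theta)\le\rho$ on $\Omega\cap\Theta_f$. If $N_\Omega$ cells are visible and $c_k$ faces of codimension $k$ are visible, then
\[
\sum_kc_kt^k\ \preceq\ \Bigl(\sum_{i=0}^{\rho}\binom ni t^i\Bigr)\,\Phi_{N_\Omega}(t).
\]
\end{thm}

\begin{proof}
Write $\pi(t)$ for the first factor on the right. For a set $U$ of visible cells, let $g(U)$ be the sum of $t^{\codim F}$ over all visible faces $F$ with $\st F\subseteq U$. A face that contains a visible face is visible. It is therefore enough to prove
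\[
g(U)\preceq\pi\,\Phi_{|U|},
\]
which we do by induction on $|U|$. The empty set is trivial.

Let $U=\{C\}$. The projection of a visible face has a relative interior point in $\Omega$. By Lemma~\ref{lem:private}, every face counted in $g(U)$ has codimension at most $\rho$. A face of $C$ of codimension $i$ is cut out by $i$ of the $n$ inequalities of $C$. Hence $g(U)\preceq\pi$.

Let $|U|\ge2$, and put $U_j=\{C\in U\mid j\in\supp C\}$. By Lemma~\ref{lem:conflict} there is a $j$ for which $U_j$ and $U_{\bar j}$ are both nonempty. These sets are disjoint by complementarity. After exchanging $j$ and $\bar j$ if necessary, we have
\[
1\le b:=|U_j|\le a:=|U\setminus U_j|.
\]
Each face $F$ counted in $g(U)$ is of one of three types.
\begin{enumerate}
\item $\st F$ does not meet $U_j$. These faces contribute $g(U\setminus U_j)$.
\item $j\in\supp F$. Then $\st F\subseteq U_j$, so these faces contribute at most $g(U_j)$.
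\item $j\notin\supp F$, and some $C\in\st F$ belongs to $U_j$. Choose $F^+$ as in Lemma~\ref{lem:cover}. It is visible, it satisfies $\st F^+\subseteq U_j$, and its codimension is $\codim F-1$. The map $F\mapsto F^+$ is injective, since $F=F^+\cap\{x_j=0\}$. These faces contribute at most $t\,g(U_j)$.
\end{enumerate}
The induction hypothesis and~\eqref{eq:phi} now give
\[
g(U)\preceq g(U\setminus U_j)+(1+t)\,g(U_j)\preceq\pi\,\bigl(\Phi_a+(1+t)\Phi_b\bigr)\preceq\pi\,\Phi_{a+b}.\qedhere
\]
\end{proof}

From here on $\Omega=\real^d$ unless stated otherwise.

\begin{cor}\label{cor:ubt}
Under Assumptions~\ref{as:reg} and~\ref{as:uniq}, a pLCP of corank $r$ with $N$ regions has at most $(n+1)^rN^{\log_23}$ faces. If $r=0$, then
\begin{equation}\label{eq:ck}
c_k\le\sum_{m=0}^{N-1}\binom{s(m)}k\le N(\log_2N)^k
\qquad\text{and}\qquad c_1\le\tfrac12N\log_2N,
\end{equation}
and the average number of facets of a region is at most $\log_2N$.
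\end{cor}

\begin{proof}
Use Theorem~\ref{thm:ubt}, Lemma~\ref{lem:phi} and the inequality $s(m)\le\log_2(m+1)$. For $r=0$ each facet belongs to exactly two regions.
\end{proof}

The same lemmas show that a problem of small corank always has exponentially many regions in $d$.

\begin{thm}\label{thm:lbt}
Under Assumptions~\ref{as:reg} and~\ref{as:uniq}, every face $F$ of a pLCP of corank $r$ lies in at least $2^{\codim F-r}$ cells. In particular, $N\ge2^{d-r}$.
\end{thm}

\begin{proof}
We use induction on $\codim F$. There is nothing to prove if $\codim F\le r$. Otherwise $F$ lies in two cells $C$ and $C'$ by Lemma~\ref{lem:private}. Take $j$ from Lemma~\ref{lem:conflict}. Neither $j$ nor $\bar j$ belongs to $\supp F$, because the supports of $C$ and $C'$ are complementary sets.

Lemma~\ref{lem:cover} gives two faces of codimension $\codim F-1$ that contain $F$, one with $j$ in its support and one with $\bar j$. No cell contains both, so the first claim follows by induction. For the second, take a vertex of a cell.
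\end{proof}

\subsection{A fixed number of parameters}

For fixed $d$ and $r=0$, the bound~\eqref{eq:ck} gives $O(N\log^dN)$ faces. We can determine the exact order when the problem is \emph{non-degenerate}, meaning that every solution has at least $n-d$ positive components. The proof adapts Seidel's argument for polytopes~\cite{Seidel}.

\begin{thm}\label{thm:fixed}
Let $m=\lfloor(d-1)/2\rfloor$. A feasible non-degenerate pLCP of corank $0$ has at most $2\cdot3^dN(\log_2N)^m$ faces. For each fixed $d$, there are non-degenerate problems with $\PP$-matrices and arbitrarily large $N$ that attain this order.
\end{thm}

\begin{proof}
Fix a linear function $c$ on $\real^d$ that is constant on no edge of a region. At a vertex, the set $\alpha$ of Lemma~\ref{lem:local} has size $d$, the matrix $L$ is nonsingular, and $D_{\alpha\alpha}$ is a $\PP$-matrix. Near the vertex, the decomposition is the preimage under $L$ of the complementary cones of $D_{\alpha\alpha}$. Thus $2d$ edges leave the vertex, in $d$ pairs. The $3^d$ faces containing the vertex are obtained by choosing at most one edge from each pair.

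Write $c(v)=y^TLv$. The slopes of $c$ along the edges of pair $i$ are $y_i$ and $-(D_{\alpha\alpha}^Ty)_i$. Since $D_{\alpha\alpha}^T$ is a $\PP$-matrix, some pair has slopes of opposite signs. The number of pairs with an ascending edge and the number of pairs with a descending edge therefore add up to at least $d+1$. One of them is at least $\lceil(d+1)/2\rceil=d-m$.

Consequently, each vertex is the unique minimizer or the unique maximizer of $c$ on some face of codimension $m$. There are at most $2c_m$ vertices, and every face contains one. The upper bound follows from~\eqref{eq:ck}. The matching problems are given in Example~\ref{ex:cubes}.
\end{proof}

\section{Description of the pivoting algorithm}\label{sec:generic}

Since faces are not much more numerous than regions, an algorithm can afford to visit all of them. Moving between vertices needs only complementary pivots, as in Lemke's method~\cite{Lemke}. This section uses Assumption~\ref{as:reg} alone.

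The input includes a basis $B_0$ and a point $\theta_0\in\R_{B_0}$. We replace $q$ by
\[
q^\epsilon=q+A_{\cdot B_0}(\epsilon,\epsilon^2,\dots,\epsilon^n)^T,
\]
where $\epsilon>0$ is sufficiently small. This is the perturbation of~\cite{CFJ}, written in the coordinates of $B_0$. A superscript $\epsilon$ refers to the perturbed problem.

\begin{defi}
A complementary set $J$ is \emph{admissible} if the columns of $A_{\cdot J}$ are independent and $X^\epsilon_J\ne\emptyset$.
\end{defi}

\begin{lem}\label{lem:pert}
For all sufficiently small $\epsilon>0$ the following statements hold.
\begin{enumerate}
\item If $K$ is the support of a vertex of $\Pi^\epsilon$, then $[A_{\cdot K}\ \ Q]$ is square and nonsingular.
\item The perturbed problem is feasible, is in general position and has corank at most $r$.
\item The admissible sets are exactly the supports of the faces of the perturbed pLCP.
\item The vertices and bounded edges of $\Pi^\epsilon$ that lie in $X^\epsilon$ form a connected graph.
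\end{enumerate}
\end{lem}

\begin{proof}
A nonzero linear function of $q^\epsilon$ is a nonzero polynomial in $\epsilon$. Hence $q^\epsilon$ lies in no proper subspace spanned by columns of $[A\ \ Q]$. At a vertex, the columns of $[A_{\cdot K}\ \ Q]$ are independent and their span contains $q^\epsilon$. This proves the first statement.

It follows that near a vertex $\Pi^\epsilon$ is an orthant in the coordinates $x_j$, $j\notin K$. Every nonempty $X_J^\epsilon$ contains a vertex, and therefore has support exactly $J$. This gives general position. The basis $B_0$ remains feasible at $\theta_0$. If $X_J$ is empty, then so is $X_J^\epsilon$, because $\cone(A_{\cdot J})+Q\real^d$ is closed. So the corank does not increase.

The support of a face of a cell is clearly admissible. Conversely, an admissible set $J$ is contained in a basis $B$ by Lemma~\ref{lem:extend}. The set $X_B^\epsilon$ is nonempty and hence a cell, and $X_J^\epsilon$ is a face of it with support $J$.

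Suppose that $X^\epsilon$ is the disjoint union of two nonempty unions of faces. Their projections are closed and cover the convex set $\Theta_f^\epsilon$. They are also disjoint, since the solution set for each $\theta$ is convex. This is impossible, so $X^\epsilon$ is connected. Each face is a pointed polyhedron and has a connected graph, and two faces that meet share a vertex. The last statement follows.
\end{proof}

Algorithm~\ref{alg:pivot} searches the admissible sets. It handles $\epsilon$ symbolically by the usual lexicographic ratio test for the system $Ax-Q\theta=q^\epsilon$. The free variables $\theta$ never leave the basis of this system.

\begin{algorithm}[ht]
\caption{Enumerate all regions by pivoting}\label{alg:pivot}
\textbf{Input:} $M$, $q$, $Q$, a basis $B_0$ and a point $\theta_0\in\R_{B_0}$.\\
\textbf{Output:} All feasible bases of the perturbed problem.
\begin{algorithmic}[1]
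\STATE Translate $\theta_0$ to the origin. Starting from $B_0$, pivot $\theta_1,\dots,\theta_d$ in, each in a direction in which some $x_i$ blocks. Let $K_0\subset B_0$ index the remaining basic variables $x_i$.
\STATE Initialize a list with $K_0$. A set is added below only if it is not yet on the list.
\WHILE{the list contains an unprocessed set $J$}
\STATE Mark $J$ as processed, and output it if $|J|=n$.
\FOR{each $j$ with $j,\bar j\notin J$}
\STATE If $A_{\cdot J\cup\{j\}}$ has independent columns, add $J\cup\{j\}$.\label{line:up}
\STATE If $|J|=n-d$, do the ratio test for $x_j$. If $x_i$ blocks, add $(J\cup\{j\})\setminus\{i\}$.\label{line:pivot}
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:alg1}
Algorithm~\ref{alg:pivot} processes exactly the admissible sets, and outputs exactly the feasible bases of the perturbed problem.
\end{prop}

\begin{proof}
In the first step, the tableau column of $\theta_k$ has a nonzero entry in the row of some $x_i$, since the columns of $Q$ are independent. So a blocking direction exists, and $K_0$ is the support of a vertex in $X^\epsilon$.

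Line~\ref{line:pivot} follows all edges in $X^\epsilon$ at a vertex. By Lemma~\ref{lem:pert}(4), the supports of all vertices in $X^\epsilon$ are found. Every admissible set contains such a support, and all sets between the two are admissible. Hence Line~\ref{line:up} finds every admissible set. Both lines produce only admissible sets.
\end{proof}

\begin{rem}\label{rem:gp}
If the original problem is in general position, a small perturbation does not change the set of feasible bases. The output is then the list of its $N$ regions. In any case the sets $\R_B$ of the output bases cover $\Theta_f$, because $q^\epsilon-q$ lies in the convex cone $K(M)$ and complementary cones are closed.
\end{rem}

\section{An algorithm for problems not in general position}\label{sec:degenerate}

Perturbation can increase the number of regions exponentially. For $r=0$ we now work with the unperturbed problem. The method combines gift wrapping~\cite{CK,Swart} with one LCP per facet, and shares the faces between cells.

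To treat unbounded faces uniformly we pass to the pointed cone
\[
\hat\Pi=\{(\theta,x,x_0)\mid Ax=qx_0+Q\theta,\ x\ge0,\ x_0\ge0\}.
\]
In this section a cell is identified with the corresponding $(d+1)$-dimensional face of $\hat\Pi$. A face of a cell is \emph{finite} if $0$ belongs to its support. The finite faces correspond to the faces of the pLCP. By Lemma~\ref{lem:cover} with $j=0$, the other faces inject into the finite ones.

A face is stored by its support. Its linear span is obtained from the equations of $\hat\Pi$ by setting all $x_j$ outside the support to zero. With each cell we also store a basis. An \emph{incidence} is a pair $(F,G)$ of faces such that $F$ is a facet of $G$. Two operations produce new incidences from known ones.

\paragraph{Rotation.} Let $(F,G)$ and $(G,H)$ be incidences. The image of $H$ in the plane $\spn H/\spn F$ is the pointed cone given by $x_j\ge0$ for $j\in\supp H\setminus\supp F$. One of its two boundary rays comes from $G$. The other is found by comparing slopes, and comes from the second face $G'$ between $F$ and $H$. The support of $G'$ consists of $\supp F$ and those of the above indices $j$ for which $x_j$ is positive on this ray. We obtain $(F,G')$ and $(G',H)$.

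\paragraph{Crossing.} Let $G$ be a finite facet of a cell with basis $B$, and put $\alpha=B\setminus\supp G$. Let $\ell(\theta)\ge0$ be an inequality defining the corresponding facet of $\R_B$. The basic variables indexed by $\alpha$ vanish on the hyperplane $\ell=0$, so
\[
\bigl(\beta(q+Q\theta)\bigr)_\alpha=\ell(\theta)\,p
\]
for a constant vector $p$. By Lemma~\ref{lem:local}(3), $D_{\alpha\alpha}$ is a $\PP$-matrix. We call a solver for the LCP with data $D_{\alpha\alpha}$ and $-p$. Let $(\omega,\zeta)$ be the solution, and put $B'=B^{\supp\zeta}$, which is a basis.

Consider $\theta$ close to a relative interior point of the facet, with $\ell(\theta)\le0$. Set $x_{\bar\alpha}=|\ell(\theta)|\zeta$ and set the other nonbasic variables to zero. Then~\eqref{eq:dict} gives $x_\alpha=|\ell(\theta)|\omega$ and $x_{B\setminus\alpha}>0$. This is a solution supported in $B'$. Hence $B'$ defines the cell $H'$ on the other side of $G$, and we obtain the incidence $(G,H')$.

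\paragraph{The first chain.} Let $\theta_0$ be an interior point of a region $\R_{B_0}$. Project it orthogonally onto a nearest constraint hyperplane. Every nonconstant constraint that is tight at the image is tangent to the same inscribed ball. The image therefore lies in the relative interior of a facet. Repeating this within the facet, and so on, gives a chain of faces down to a vertex. Adding the apex of $\hat\Pi$ gives a maximal chain of faces of the cell.

\begin{algorithm}[ht]
\caption{Enumerate all faces of a problem of corank $0$}\label{alg:wrap}
\textbf{Input:} $M$, $q$, $Q$, a basis $B_0$ and an interior point $\theta_0$ of $\R_{B_0}$.\\
\textbf{Output:} All faces and incidences, and a basis for each cell.
\begin{algorithmic}[1]
\STATE Record the incidences of the first chain.
\REPEAT
\STATE Rotate each pair of recorded incidences $(F,G)$, $(G,H)$ that has not yet been rotated.
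\STATE Cross each finite facet of a cell that so far has only one recorded cell.
\UNTIL{no new incidence is recorded}
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:alg2}
If $r=0$, Algorithm~\ref{alg:wrap} finds all cells with all their faces and incidences.
\end{prop}

\begin{proof}
Call a maximal chain \emph{known} if all its incidences are recorded. Any two maximal chains of faces of a pointed cone are connected by steps that change one face at a time, and these steps are rotations. So if one chain of a cell is known, all of them become known. Crossing then gives a known chain for each adjacent cell. The adjacency graph of the cells is connected, since the regions form a polyhedral complex covering $\real^d$.
\end{proof}

\section{Complexity of the algorithms}\label{sec:complexity}

We count arithmetic operations and comparisons. Index sets are kept in a trie, so a lookup costs $O(n)$.

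For rational input, both algorithms compute their numbers by Gaussian elimination from the input and the current index sets. This includes the points of the first chain, each of which is the orthogonal projection of $\theta_0$ onto the affine hull of a face. An answer of the LCP solver is used only through its support. All numbers therefore have polynomial bit length, and the bounds below are strongly polynomial in $n$ and the number of regions when $r$ is fixed.

\begin{thm}\label{thm:alg1}
Let Assumption~\ref{as:reg} hold and let the pLCP have corank $r$. Given a basis $B_0$ and $\theta_0\in\R_{B_0}$, Algorithm~\ref{alg:pivot} lists the $N^\epsilon$ regions of the perturbed problem with
\[
O\bigl(n^3(n+1)^r(N^\epsilon)^{\log_23}\bigr)
\]
operations. In general position $N^\epsilon=N$, and the output bases are those of the regions of the original problem.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:pert}, Proposition~\ref{prop:uniq} and Corollary~\ref{cor:ubt}, there are at most $(n+1)^r(N^\epsilon)^{\log_23}$ admissible sets. Each needs a constant number of Gaussian eliminations and at most $2d$ lexicographic ratio tests, which cost $O(n^3)$ in total. Now apply Proposition~\ref{prop:alg1} and Remark~\ref{rem:gp}.
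\end{proof}

\begin{thm}\label{thm:alg2}
Let Assumption~\ref{as:reg} hold and let $r=0$. Given a basis $B_0$ and an interior point of $\R_{B_0}$, Algorithm~\ref{alg:wrap} lists all faces of the unperturbed problem with $O(n^5N^{\log_23})$ operations and at most $\frac12N\log_2N$ calls to a solver for $\PP$-matrix LCPs of order at most $n$.
\end{thm}

\begin{proof}
There are at most $2N^{\log_23}$ faces, finite or not. Each has at most $n+1$ facets, so there are at most $2(n+1)^2N^{\log_23}$ rotations. There are at most $c_1\le\frac12N\log_2N$ crossings. Apart from the solver, each operation costs $O(n^3)$.
\end{proof}

The solver cannot be dispensed with unless $\PP$-matrix LCPs are solvable in polynomial time. We know of no such algorithm; see~\cite{EV} for recent work on this question.

\begin{prop}
Solving a single LCP with a $\PP$-matrix reduces to listing the regions of a pLCP with a $\PP$-matrix, $d=1$ and $N=2$, given an interior point of one region and its basis.
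\end{prop}

\begin{proof}
For the LCP with data $M_0$ and $p$, take
\[
M=\begin{bmatrix}M_0&p+\one\\0&1\end{bmatrix},\qquad q=0,\qquad Q=\one .
\]
The regions are the two half-lines, and $z=0$ for $\theta\ge0$. At $\theta=-1$ the last component of $z$ equals $1$, and the other components solve the given LCP.
\end{proof}

If only the regions are wanted, Theorem~\ref{thm:lbt} and randomization bring the dependence on $N$ close to linear.

\begin{cor}
Let Assumption~\ref{as:reg} hold and let $r$ be fixed. Given one feasible basis of a problem in general position, all regions can be listed with an expected number of $n^{O(1)}N^{1+o(1)}$ operations.
\end{cor}

\begin{proof}
The algorithm of~\cite{CFJ} solves $O(n^2)$ LPs per region, each with $d+1$ variables and $O(n)$ constraints. Such an LP can be solved with an expected number of $O(d^2n)+e^{O(\sqrt{d\log d})}$ operations~\cite{Clarkson,Kalai,MSW}. By Theorem~\ref{thm:lbt} we have $d\le r+\log_2N$.
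\end{proof}

\section{Examples}\label{sec:examples}

The first four examples show that the bounds are sharp and that the hypotheses are needed. The last two are applications.

\begin{ex}[Orthants]
For $M=Q=I$ and $q=0$ there are $N=2^d$ regions and $3^d=N^{\log_23}$ faces. Theorem~\ref{thm:ubt} holds with equality in every codimension.

For any $N'\le2^d$, number the orthants by their sign vectors in binary, and let $\Omega$ be the interior of the union of the first $N'$. A visible face of codimension $k$ is specified by the largest number $m$ of an orthant containing it and by $k$ of the ones of $m$. So equality is attained for every value of $N_\Omega$.

Replacing $r$ diagonal entries of $M$ by zeros gives a problem of corank $r$ with $2^{d-r}$ regions. Thus Theorem~\ref{thm:lbt} is sharp as well.
\end{ex}

\begin{ex}[Projections of cubes]\label{ex:cubes}
Let $P\subset\real^n$ be combinatorially an $n$-cube. In suitable coordinates its facet normals are the columns of a matrix $[I\ \ {-M}]$, with opposite facets complementary. Its normal cones are the complementary cones. Every LCP with matrix $M$ then has exactly one solution, so $M$ is a $\PP$-matrix.

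For $q=0$ the regions form the normal fan of the projection $Q^TP$. Consequently, \emph{every linear image of a combinatorial cube that has $N$ vertices has dimension at most $\log_2N$, at most $\frac12N\log_2N$ edges and at most $N^{\log_23}$ nonempty faces.}

Joswig and Ziegler~\cite{JZ} showed that for $n\ge e\ge2m+2$ some combinatorial $n$-cube projects onto a cubical $e$-polytope with the $m$-skeleton of the $n$-cube. This polytope has $2^n$ vertices and $\binom nm2^{n-m}$ faces of dimension $m$. Hence the first inequality in~\eqref{eq:ck} is attained for $k=m$ and all $N=2^n$ with $n\geq 2m+2$, in the fixed dimension $2m+2$.

To complete the proof of Theorem~\ref{thm:fixed}, take $e=d+1$ and $m=\lfloor(d-1)/2\rfloor$. Intersect the normal fan with the two hyperplanes $h=\pm1$, for a generic linear function $h$. This gives two problems with $d$ parameters and at most $2^n$ regions each. One of them has at least $\frac12\binom nm2^{n-m}$ faces of codimension $m$. Its number of regions tends to infinity with $n$, by Corollary~\ref{cor:ubt}.

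Both problems are non-degenerate. Indeed, the projection is bijective on vertices. The preimage of a proper $j$-face therefore has $2^j$ vertices and is a $j$-face of $P$. The corresponding solutions have $n-j\ge n-d$ positive components.
\end{ex}

\begin{ex}[Large corank]\label{ex:max}
Let $a_0=0,a_1,\dots,a_{n-1}$ be distinct affine functions whose gradients span $\real^d$, and consider
\[
w_i=z_n-a_i(\theta)\quad(1\le i<n),\qquad w_n=1-z_1-\dots-z_{n-1}.
\]
The matrix is skew-symmetric and hence sufficient. Every solution has $z_n=\max_ia_i(\theta)$, and it is unique if the maximum is attained only once. The regions are the at most $n$ domains of linearity of this maximum. Inspection of the principal submatrices shows that $r(\theta)$ is smaller than the number of functions attaining the maximum.

For $a_i=\theta_i$ there are $N=d+1$ regions, and they have $2^N-1$ distinct faces. Next, let the coefficient vectors of the $a_i$ be the vertices of a cyclic polytope in $\real^{d+1}$, placed so that at least half of its facets are upper facets. Then $r\le d$ and $N\le n$, while for fixed $d$ the regions have at least a constant times $n^{\lceil d/2\rceil}$ vertices. So the exponent of $n$ in Corollary~\ref{cor:ubt} must be linear in $r$.

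Finally, the basis $\{1,\dots,n\}$ defines a region if and only if the system $a_i(\theta)<0$, $1\le i<n$, is solvable. A strongly polynomial algorithm listing the regions for unrestricted corank would decide such systems in strongly polynomial time.
\end{ex}

\begin{ex}[Non-unique solutions]
Let $M=nI-\one\one^T$ with $n\ge2$, and let the right hand side $y$ range over $\one^\perp$. The matrix is positive semidefinite and its proper principal submatrices are nonsingular, so $r=1$. The solutions are $w=0$ and $z=(\tau\one-y)/n$ with $\tau\ge\max_iy_i$. The $n$ regions $\{y\mid y_i=\max_jy_j\}$ have $2^n-1$ distinct faces. Thus Assumption~\ref{as:uniq} cannot be dropped.
\end{ex}

In the two applications we factor out the kernel of $Q$ if necessary. This changes neither the number of faces nor their codimensions.

\begin{ex}[Model predictive control]
Consider a quadratic program with positive definite Hessian $H$ and constraints $Gu\le b+E\theta$, whose linear cost term is affine in $\theta$. Its optimality conditions form a pLCP with $M=GH^{-1}G^T$. Here $r(\theta)$ is the number of constraints active at the optimum minus their rank.

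Suppose that a linear-quadratic control problem has constant lower and upper bounds on the inputs, each lower bound being smaller than the upper one. Suppose also that each state constraint is softened by its own quadratically penalized slack. The active constraints are then always independent, so $r=0$. Whatever the plant and the horizon, its $N$ critical regions are described by at most $N\log_2N$ irredundant inequalities and have at most $N^{\log_23}$ faces.
\end{ex}

\begin{ex}[ReLU networks]
The neurons of a feedforward network with input $\theta$ satisfy $z=\max(0,\,b+W\theta+Vz)$, where $V$ is strictly lower triangular. This is the pLCP with $M=I-V$, $q=-b$ and $Q=-W$. Its regions are the full-dimensional activation regions, and~\eqref{eq:ck} holds for all weights and all depths.

Every dictionary is triangular, so the LCPs in Algorithm~\ref{alg:wrap} are solved by substitution. From an interior point of one region, the whole complex is therefore computed in time strongly polynomial in $n$ and $N$, with no genericity assumption on the weights.
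\end{ex}

\section{Conclusion}

For a sufficient matrix, a generically unique solution and bounded corank, the whole face structure of a pLCP is polynomial in the input size and the number of full-dimensional regions. For corank zero the orthants are extremal, and degeneracy cannot produce more faces than they do. In general position and for bounded corank, this allows linear programming to be removed from output-sensitive enumeration.

Two questions remain open. We do not know whether the regions for a $\PP$-matrix in general position can be listed with $n^{O(1)}N$ arithmetic operations. Such an algorithm could not visit all faces. We also do not know whether the bound of Theorem~\ref{thm:fixed} holds for degenerate problems, for which we have proved only $O(N\log^dN)$.

\appendix
\section{Auxiliary facts on matrix classes and binary sums}

\subsection*{Sufficient matrices and $\PP$-matrices}

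A matrix $M$ is \emph{column sufficient} if $z_i(Mz)_i\le0$ for all $i$ implies $z_i(Mz)_i=0$ for all $i$. It is \emph{row sufficient} if $M^T$ is column sufficient, and \emph{sufficient} if it is both. It is a \emph{$\PP$-matrix} if all its principal minors are positive. Positive semidefinite matrices and $\PP$-matrices are sufficient.

\begin{fact}[see \cite{CPS}]\label{fact}
Let $M$ be sufficient.
\begin{enumerate}
\item The principal minors of $M$ are nonnegative. All dictionaries and their principal submatrices are sufficient.
\item $K(M)=\cone[I\ \ {-M}]$. Since this convex cone is full-dimensional, it is covered by the cones $\cone(A_{\cdot B})$ of the bases.
\item For any two solutions with the same right hand side, the union of the supports is complementary. In particular, solution sets are convex.
\end{enumerate}
Moreover, a square matrix $M$ is a $\PP$-matrix if and only if every LCP with matrix $M$ has exactly one solution. This holds if and only if every $z\ne0$ has an index $i$ with $z_i(Mz)_i>0$.
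\end{fact}

\begin{lem}\label{lem:extend}
If $M$ is sufficient, every complementary set $J$ with independent columns is contained in a basis.
\end{lem}

\begin{proof}
Choose a basis $B$ that maximizes $|B\cap J|$, and let $D$ be its dictionary. Suppose that $\bar j\in J\setminus B$. Then $D_{jj}=0$, since otherwise $B^{\{j\}}$ would be a better basis.

We have $A_{\cdot\bar j}=-\sum_{i\in B}D_{ij}A_{\cdot i}$. Independence gives an $i\in B\setminus J$ with $D_{ij}\ne0$. If $D_{ji}=0$, some vector $z$ supported on $\{i,j\}$ has $z_i(Dz)_i<0$ and $z_j(Dz)_j=0$, which contradicts column sufficiency. Hence the principal minor $-D_{ij}D_{ji}$ is nonzero. Then $B^{\{i,j\}}$ is a basis containing $B\cap J$ and $\bar j$, a contradiction.
\end{proof}

\subsection*{Binary sums}

The following inequalities are known from isoperimetry in the cube~\cite{Hart,BL}. We include a proof for completeness.

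\begin{lem}\label{lem:phi}
Inequality~\eqref{eq:phi} holds. For $N\ge1$ we have $\Phi_N(1)\le N^{\log_23}$, and the coefficient of $t$ in $\Phi_N$ is at most $\frac12N\log_2N$.
\end{lem}

\begin{proof}
Put $u=1+t$. Separating even and odd $m$ gives
\begin{equation}\label{eq:rec}
\Phi_N=\Phi_{\lceil N/2\rceil}+u\,\Phi_{\lfloor N/2\rfloor}.
\end{equation}
We prove~\eqref{eq:phi} by induction on $a+b$. The case $b=0$ is trivial and the case $a=b$ is~\eqref{eq:rec}, so let $a>b\ge1$. Put $a_1=\lceil a/2\rceil$ and $a_0=\lfloor a/2\rfloor$, and define $b_1$ and $b_0$ likewise. Then
\[
\Phi_a+u\Phi_b=(\Phi_{a_1}+u\Phi_{b_1})+u(\Phi_{a_0}+u\Phi_{b_0}).
\]
If $a$ and $b$ are not both odd, induction bounds this by $\Phi_{a_1+b_1}+u\Phi_{a_0+b_0}=\Phi_{a+b}$.

If both are odd, exchange $b_1$ and $b_0$ on the right. This adds $(u^2-u)(\Phi_{b_1}-\Phi_{b_0})\succeq0$. Since $b_1\le a_0$, induction bounds the result by $\Phi_{a_1+b_0}+u\Phi_{a_0+b_1}=\Phi_{a+b}$.

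Let $p=\log_23$. The other two claims follow by induction from~\eqref{eq:rec} and the inequalities
\[
2b^p\le(a+b)^p-a^p,\qquad
b\log_2b+2b\le(a+b)\log_2(a+b)-a\log_2a
\]
for $1\le b\le a$. Both are equalities at $a=b$, and their right hand sides increase with $a$.
\end{proof}

\end{document}
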